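# Linear Multi-Task Learning without a Hilbert-Schmidt Constraint

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to logarithmic factors, how well a multi-task learner can compete with the best bounded linear preprocessor when the tasks have similar input covariances. The rank and the Hilbert-Schmidt norm of the preprocessor may be infinite. The minimax rate is dimension-free, has four regimes, and is attained in polynomial time. As an application we find the sample complexity of classification tasks contaminated by a common source of noise. At fixed margin, $m$ tasks reduce the cost of the noise by a factor of about $\sqrt m$, even if their classifiers are mutually orthogonal, and this is optimal.

**Keywords:** multi-task learning, learning to learn, minimax rates

## 1. Introduction

The advantage of multi-task learning is usually attributed to a small object shared by the tasks. In the linear theory of Maurer (2006) this is a symmetric operator $T$ on a Hilbert space $H$. The $l$-th of $m$ tasks is solved by thresholding $\langle Tx,v_l\rangle$, where $\|v_l\|\le1$. If $T$ is supplied in advance, the estimation error from $n$ examples per task is at most of order $\sqrt{\mathrm{tr}(T^2C)/n}$, where $C$ is the total covariance operator of the inputs. If $T$ is learned, the bounds involve $\|T\|_{HS}$ or $\|T^2\|_{HS}$. These norms are infinite for an operator which deletes some harmful directions and keeps all others. We ask whether such a preprocessor can also be exploited without being known, and how many tasks this takes.

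An informal example suggests an answer. Let the inputs of task $l$ be $sYv_l+\xi$, where $Y$ is the label, $s$ is small, the $v_l$ are orthonormal, and $\xi$ is uniform on the unit sphere of an unknown $k$-dimensional space orthogonal to them. If $nm\gg k$, the inputs of the other tasks reveal the noise space. If $k\gg1/(s^4n)$, the noise vectors are so nearly orthogonal that the signed sample mean already classifies well. For $n\gg s^{-2}m^{-1/2}$ one of these cases occurs, whatever $k$ may be. We will see that this threshold governs arbitrary distributions at fixed margin, and that further thresholds appear for small margins.

Let $(X^l,Y^l)$ model the $l$-th task, with $\|X^l\|\le1$ and $Y^l\in\{-1,1\}$. Write $C^l$ for the uncentered covariance operator of $X^l$ and $C=\frac1m\sum_lC^l$. For $\sigma\in(0,1]$ we call the problem *$\sigma$-homogeneous* if the positive part of $C^l-C$ has trace at most $\sigma^2$ for every $l$. Given a convex, 1-Lipschitz loss $\phi:\mathbb R\to\mathbb R$, define

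$$R(\mathbf w)=\frac1m\sum_{l=1}^mE\,\phi\big(Y^l\langle X^l,w_l\rangle\big),\qquad R_\sigma=\inf R(Tv_1,\dots,Tv_m).$$

The infimum is over all $\|v_l\|\le1$ and all symmetric $T$ with

$$\|T\|_\infty\le1\quad\text{and}\quad\mathrm{tr}(T^2C)\le\sigma^2.\tag{1}$$

Define $\varepsilon>0$ by

$$\varepsilon^2=\frac{\sigma^2}{n}+\frac1{n\sqrt m}+\frac{\sigma}{n^{3/4}m^{1/4}}+\frac{\sigma}{\sqrt{nm}}.\tag{2}$$

Throughout, $H$ is real, separable and infinite dimensional, and $K$ denotes an absolute constant whose value may change.

**Theorem 1** *(i) There is a polynomial-time algorithm which, given $\sigma$ and $2n$ examples per task, returns $\hat{\mathbf w}$ such that for every $\sigma$-homogeneous problem*

$$E\,R(\hat{\mathbf w})-R_\sigma\le K\varepsilon\ln^{3/2}(2nm).$$

*(ii) For all $n,m$ and $\sigma\le1/2$ there is a loss $\phi$ such that every algorithm using $2n$ examples per task has, on some $\sigma$-homogeneous problem,*

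$$E\,R(\hat{\mathbf w})-R_\sigma\ge K^{-1}\min\{\varepsilon,\sigma,n^{-1/2}\}.$$

The zero predictor has excess risk at most $\sigma$, and single-task gradient descent achieves $n^{-1/2}$. The minimum in (ii) is therefore the minimax rate, up to the logarithm. The first term in (2) is the cost of learning with a known preprocessor. The other three are the cost of not knowing it, and they vanish as $m\to\infty$.

Uniform convergence over the comparison class cannot give this result. If the inputs are uniform on a sphere of dimension at least $m/\sigma^2$, every $m$-dimensional projection satisfies (1). The class then contains all $m$-tuples of unit vectors and has the Rademacher complexity of single-task learning.

Our application is the model in Section 7 of Maurer (2006), without its dimensional and uniformity assumptions. Suppose that $Y^l\langle X^l,v_l\rangle\ge\gamma$ almost surely for some unit vectors $v_l$, and that all $X^l$ lie in a closed subspace $M$. Let $\xi$ be a mean-zero variable in the unit ball of $M^\perp$, independent of the data, with the same law for all tasks. The learner sees the inputs $sX^l+(1-s)\xi$, with fresh noise for every example, and knows only $s$ and $\gamma$. We call this a *noisy problem*. Put

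$$n_0=\frac1{\gamma^2}\min\left\{\frac1{s^2},\ 1+\frac1{s^2\sqrt m}+\frac1{(s^4\gamma^2m)^{1/3}}+\frac1{s^2\gamma^2m}\right\}.\tag{3}$$

By the *error* we mean the misclassification probability averaged over the tasks.

**Theorem 2** *Let $0<s\le1/2$ and $0<\gamma\le1/4$.*

*(i) With $Kn_0\ln^6(1/(s\gamma))$ examples per task, a polynomial-time algorithm has expected error at most $1/100$ on every noisy problem.*

*(ii) With at most $n_0/K$ examples per task, every algorithm, linear or not, has expected error at least $1/4$ on some noisy problem.*

The closest earlier bound known to us is due to Maurer and Pontil (2013). For the predictors $Tv_l$ it is of order

$$\|T\|_{HS}\left(\sqrt{\|C\|_\infty/n}+\sqrt{\ln(2nm)/(nm)}\right).$$

It needs no homogeneity, but it gives no gain over single-task learning when the $Tv_l$ are orthonormal. The results of Maurer, Pontil and Romera-Paredes (2016), Aliakbarpour et al. (2024) and Cai, Chakraborty and Kpotufe (2026) concern low-dimensional representations. Sun et al. (2021) study representations of high rank, for finite dimensional regression with sub-Gaussian features. Denevi et al. (2019) and Khodak, Balcan and Talwalkar (2019) learn a preconditioner for gradient descent across tasks, as we also do. Our algorithm differs in using a partial whitening of the inputs, and its analysis charges most of the gradient noise through a Hilbert-Schmidt norm instead of a trace.

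Sections 2 and 3 collect inequalities for operators and martingales. Section 4 describes the algorithm and Section 5 analyzes it. Section 6 contains the lower bounds, and Section 7 returns to the noisy example and completes the proofs. Three standard arguments and a table of notation are in the appendix.

## 2. Two Operator Inequalities

We write $Q_xz=\langle z,x\rangle x$ and use $\preceq$ for the order of symmetric operators. If $e$ is a unit vector orthogonal to $x$, then $x\vee e$ denotes the operator $z\mapsto\langle z,x\rangle e+\langle z,e\rangle x$. Its operator norm is $\|x\|$ and its square is $Q_x+\|x\|^2Q_e$.

**Definition 3** *For trace-class $S\succeq0$ and bounded $D\succeq0$ let*

$$|S|_n=\sup\{\mathrm{tr}(SU):0\preceq U\preceq I/n,\ \|U\|_{HS}\le n^{-1/2}\},\qquad\Gamma(D,S)=|D^{1/2}SD^{1/2}|_n.$$

**Lemma 4** *(i) $|S|_n\le\min\{\mathrm{tr}(S)/n,\ \|S\|_{HS}/\sqrt n\}$.*

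*(ii) $\Gamma$ is monotone, positively homogeneous and subadditive in each argument.*

*(iii) Write $S=S_1+S_2$, where $S_1$ is the part belonging to the $n$ largest eigenvalues. Then $\mathrm{tr}(S_1)/n$ and $\|S_2\|_{HS}/\sqrt n$ are both at most $|S|_n$.*

**Proof** (i) is immediate. The functional $|\cdot|_n$ has the three properties in (ii) and depends only on the nonzero eigenvalues. So also $\Gamma(D,S)=|S^{1/2}DS^{1/2}|_n$, and (ii) follows.

For the first claim in (iii) let $nU$ be the projection onto the first $n$ eigenvectors. If $\|S_2\|_{HS}\le\sqrt n\|S_2\|_\infty$, the second claim follows from $\|S_2\|_\infty\le\mathrm{tr}(S_1)/n$. Otherwise take $U=S_2/(\sqrt n\|S_2\|_{HS})$. ■

The next lemma modifies the second inequality in Lemma 5 of Maurer (2006), so that fourth powers of the individual norms do not appear.

**Lemma 5** *Let $U$ be Hilbert-Schmidt and $h_1,\dots,h_m\in H$. Put*

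$$p=\frac1m\sum_l\|h_l\|^2,\qquad q=\frac1m\sum_{l\ne r}\langle h_l,h_r\rangle^2.\tag{4}$$

*Then*

$$\frac1m\sum_l\|Uh_l\|\le\sqrt2\,m^{-1/4}\|U^*U\|_{HS}^{1/2}\big(p^{1/2}+q^{1/4}\big).$$

**Proof** Assume $p>0$ and let $1/\omega_l=\max\{1,\|h_l\|^2/p\}$. Then $\sum_l1/\omega_l\le2m$ and $\omega_l\|h_l\|^2\le p$. Two applications of Schwarz' inequality give

$$\Big(\sum_l\|Uh_l\|\Big)^2\le2m\Big\langle U^*U,\sum_l\omega_lQ_{h_l}\Big\rangle_{HS}\le2m\|U^*U\|_{HS}(mq+mp^2)^{1/2}.\qquad■$$

## 3. Vector- and Operator-Valued Martingales

From now on

$$N=nm,\qquad L=100\ln(2N),\qquad\delta=(2N)^{-23}.$$

Note that $L\ge69$. Pairs $(l,i)$ with $l\le m$ and $i\le n$ are ordered lexicographically. For a term of an adapted sequence, $E'$ denotes its expectation conditional on everything before it.

The following form of the matrix Freedman inequality combines arguments of Tropp (2011) and Hsu, Kakade and Zhang (2012). It is proved in the appendix.

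**Lemma 6** *Let $\Lambda_1,\dots,\Lambda_N$ be martingale differences with values in the symmetric operators, with $\|\Lambda_t\|_\infty\le1$ and $\|\Lambda_t\|_{HS}^2\le2$. With probability at least $1-\delta$,*

$$\sum_t\Lambda_t\preceq\sum_tE'\Lambda_t^2+\frac L4I.$$

**Lemma 7** *(i) Let $\hat C$ be the empirical covariance of $n$ inputs from each task, let $T$ satisfy (1), and let $\sigma^2\ge1/N$. With probability at least $1-2\delta$,*

$$C\preceq L(\hat C+I/N)\quad\text{and}\quad\mathrm{tr}(T^2\hat C)\le L\sigma^2.\tag{5}$$

*(ii) Let $\zeta_i^l\in H$ be martingale differences with $E'Q_{\zeta_i^l}\preceq\Sigma^l$, where the $\Sigma^l$ are deterministic. Suppose that $v>0$ satisfies*

$$\Big\|\sum_l\Sigma^l\Big\|_\infty\le nv,\qquad\mathrm{tr}(\Sigma^l)\le nv,\qquad\|\zeta_i^l\|\le2n\sqrt v.$$

*Put $z_l=\frac1n\sum_i\zeta_i^l$. Then $\|\sum_lQ_{z_l}\|_\infty\le L^2v$ with probability at least $1-\delta$.*

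**Proof** (i) For $\Lambda=(C^l-Q_{X_i^l})/2$ we have $E\Lambda^2\preceq C^l/4$. Lemma 6 gives $C\preceq2\hat C+LI/N$. Applied to the centered scalars $\|TX_i^l\|^2/2$, it gives $\mathrm{tr}(T^2\hat C)\le3\sigma^2/2+L/(2N)$.

(ii) On $H\oplus\mathbb R^m$ take $\Lambda=(\zeta_i^l\vee e_l)/(2n\sqrt v)$, where $(e_l)$ is the standard basis of $\mathbb R^m$. The conditional squares sum to at most $I/4$. The largest eigenvalue of $\sum_lz_l\vee e_l$ equals $\|\sum_lQ_{z_l}\|_\infty^{1/2}$, and Lemma 6 bounds it by $\sqrt v(1+L)/2$. ■

The next lemma measures the progress of preconditioned gradient descent on one task. Separating an iterate from its noise is familiar from perturbed iterate analysis (Mania et al. 2017). The different treatment of large and small eigenvalues is familiar from least squares (Bartlett et al. 2020).

**Lemma 8** *Let $(x_i,\beta_i)_{i\le n}$ be adapted, with $|\beta_i|\le1$ and $E'Q_{x_i}=S$ for a fixed trace-class $S$. Put $g_i=\beta_ix_i$, $\zeta_i=g_i-E'g_i$ and $h=\frac1n\sum_iE'g_i$. Then $E'Q_{\zeta_i}\preceq S$ and $Q_h\preceq S$, and for every fixed bounded $D\succeq0$,*

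$$\frac1{n^2}E\sum_{j<i}\langle Dg_j,g_i\rangle\ge\frac14E\langle Dh,h\rangle-\frac52\Gamma(D,S).$$

**Proof** Write $\bar g_i=E'g_i$. We have $Q_{\bar g_i}+E'Q_{\zeta_i}=E'Q_{g_i}\preceq S$, and convexity gives $Q_h\preceq S$.

Replacing $x_i$ by $D^{1/2}x_i$, we may assume $D=I$. Call the left side of the inequality $\Phi$ and let $z=\frac1n\sum_i\zeta_i$. Since $\|h+z\|^2\ge\|h\|^2/2-\|z\|^2$ and $E\|z\|^2\le\mathrm{tr}(S)/n$,

$$\Phi=\frac12E\|h+z\|^2-\frac1{2n^2}\sum_iE\|g_i\|^2\ge\frac14E\|h\|^2-\frac{\mathrm{tr}(S)}n.\tag{6}$$

We may also replace $g_i$ by $\bar g_i$ in $\Phi$ and then write $g_j=\bar g_j+\zeta_j$. Because $Q_{\bar g_i}\preceq S$,

$$E\Big|\Big\langle\sum_{j<i}\zeta_j,\bar g_i\Big\rangle\Big|\le E\Big\|S^{1/2}\sum_{j<i}\zeta_j\Big\|\le\sqrt n\|S\|_{HS}.$$

Therefore

$$\Phi\ge\frac12E\|h\|^2-\frac{\|S\|_\infty}{2n}-\frac{\|S\|_{HS}}{\sqrt n}\ge\frac12E\|h\|^2-\frac{3\|S\|_{HS}}{2\sqrt n}.\tag{7}$$

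Apply (6) to the components of the $x_i$ in the span of the first $n$ eigenvectors of $S$, and (7) to the orthogonal components. Add the results and use Lemma 4 (iii). ■

## 4. The Algorithm

Raising $\sigma$ to $N^{-1/2}$, if it is smaller, preserves homogeneity, does not increase $R_\sigma$ and at most doubles $\varepsilon$. So we assume $\sigma^2\ge1/N$. Set

$$\lambda=n\varepsilon^4,\qquad a=\varepsilon\sqrt n,\qquad c=\frac{\sqrt m}n+\frac1{\sqrt n},\qquad b=\frac a{8L^3c},\qquad\varrho=m\sigma\sqrt L.$$

By (2) we have $N^{-1/2}\le\varepsilon\le2$, $\lambda\ge1/N$ and $b\le n$.

The first half of the sample serves only to compute $\hat C$. Let $\Pi$ project onto the eigenvectors of $\hat C$ with eigenvalues above $1/m$. Its range $H_0$ has dimension at most $m$. Define

$$B=(m\hat C)^{-1/2}\Pi,\qquad A=(\hat C+\lambda I)^{-1/4}(I-\Pi).$$

Thus $B$ whitens the directions of large variance, and $A$ whitens the others halfway.

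On $H_0$ we use matrix exponentiated gradient (Tsuda, Rätsch and Warmuth 2005) with a second-order correction (see Steinhardt and Liang 2014). The appendix gives the rule and proves the following guarantee.

**Lemma 9** *There is a rule which reads vectors $y_i^l$ from the unit ball of $H_0$ and announces, before each of them, a vector $u_i^l\in H_0$ of norm at most $2\varrho$, with this property. If $E\sum_{l,i}Q_{y_i^l}\preceq2LnI$, then for every fixed $W:\mathbb R^m\to H_0$ of trace norm at most $\varrho$,*

$$E\sum_{l,i}\langle y_i^l,We_l-u_i^l\rangle\le2L\varrho\sqrt n.$$

Now let $(X_i^l,Y_i^l)$ denote the second half of the sample, and let $\phi'$ be a subgradient of $\phi$. The tasks are processed in turn. At the start of task $l$ put

$$D_l=aI+b\sum_{r<l}Q_{g_r}.$$

For $i=1,\dots,n$ compute

$$w_i^l=Bu_i^l+\frac1nAD_l\sum_{j<i}g_j^l,\qquad\beta_i^l=-Y_i^l\,\phi'\big(Y_i^l\langle X_i^l,w_i^l\rangle\big),$$

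$$g_i^l=\beta_i^lAX_i^l,\qquad y_i^l=\beta_i^lBX_i^l.$$

At the end of the task store $g_l=\frac1n\sum_ig_i^l$ and output $\hat w_l=\frac1n\sum_iw_i^l$.

All these vectors lie in the span of the inputs. The algorithm can thus be run on the Gramian with polynomially many arithmetic operations, eigendecompositions and evaluations of $\phi'$, which is what we mean by polynomial time. Its output need not belong to the comparison class.

## 5. The Upper Bound

Fix $T$ satisfying (1) and vectors $\|v_l\|\le1$. Until the last step we condition on a first half of the sample which satisfies (5). Put

$$S^l=AC^lA,\qquad S=ACA,\qquad\Delta^l=A(C^l-C)_+A.$$

By (5) and $\lambda\ge1/N$ we have $A^2CA^2\preceq LI$. Hence $\|S^{1/2}Ax\|^2\le L$ whenever $\|x\|\le1$, and

$$\mathrm{tr}(SS^l)\le L,\qquad\|S\|_{HS}^2\le L.\tag{8}$$

The eigenvalues of $\hat C$ on $H_0^\perp$ are at most $1/m$, so (5) also gives

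$$\|S\|_\infty\le L\sqrt{2/m},\qquad m\|S\|_\infty/n\le2Lc.\tag{9}$$

Finally $\|A\|_\infty^2\le\lambda^{-1/2}\le\sqrt N$, and homogeneity implies

$$S^l\preceq S+\Delta^l,\qquad\mathrm{tr}(\Delta^l)\le\frac{\sigma^2}{\varepsilon^2\sqrt n}\le\sqrt n.\tag{10}$$

Let $\zeta_i^l=g_i^l-E'g_i^l$. Decompose $g_l=h_l+z_l$, where $z_l=\frac1n\sum_i\zeta_i^l$. Put $Z=\sum_lQ_{z_l}$ and define $p$ and $q$ by (4).

The vector $h_l$ depends on the noise in all earlier tasks. The following lemma controls this dependence.

**Lemma 10** *For every $l$,*

$$bE\langle Zh_l,h_l\rangle\le\frac a4E\|h_l\|^2+2\varepsilon\qquad\text{and}\qquad E\,\Gamma(2bZ,S^l)\le L\varepsilon.$$

**Proof** Let $F=(S^l)^{1/2}(S^l+n^{-1/2}I)^{-1/2}$. Since $Q_{h_l}\preceq S^l$, we can write $h_l=(S^l)^{1/2}f$ with $\|f\|\le1$. Then $h_l=Ff'$, where $f'=(S^l+n^{-1/2}I)^{1/2}f$ and

$$\|f'\|^2\le\|h_l\|^2+n^{-1/2}.$$

We apply Lemma 7 (ii) to the vectors $F\zeta_i^r$, with $\Sigma^r=FS^rF$ and $v=2Lc$. The first hypothesis follows from (9). Since $F^2\preceq I$ and $F^2\preceq\sqrt nS^l$, (8) and (10) give

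$$\mathrm{tr}(FS^rF)\le\sqrt n\,\mathrm{tr}(S^lS)+\mathrm{tr}(\Delta^r)\le(L+1)\sqrt n\le nv.$$

Also $\|F\zeta_i^r\|^2\le4\sqrt N\le4n^2v$. So with probability at least $1-\delta$ we have $\|FZF\|_\infty\le2L^3c=a/(4b)$, and then

$$b\langle Zh_l,h_l\rangle\le\frac a4\|h_l\|^2+\frac\varepsilon4.\tag{11}$$

Next apply Lemma 7 (ii) to the vectors $S^{1/2}\zeta_i^r$ with $v=2L^2/n$. The hypotheses follow from (8), (9) and $\|S^{1/2}\zeta_i^r\|\le2\sqrt L$. With probability at least $1-\delta$ we get $\|S^{1/2}ZS^{1/2}\|_\infty\le2L^4/n$. Since $Z$ has rank at most $m$, Lemma 4 then gives

$$\Gamma(2bZ,S)\le\frac{2b}{\sqrt n}\cdot\frac{2L^4\sqrt m}n\le\frac{L\varepsilon}2.\tag{12}$$

The left sides of (11) and (12) never exceed $8N^2$, so each exceptional event adds at most $8N^2\delta\le\varepsilon$ to the expectation. Lastly $EZ\preceq mS/n\preceq2LcI$, whence

$$E\,\Gamma(2bZ,\Delta^l)\le\frac{4Lbc}n\,\mathrm{tr}(\Delta^l)\le\varepsilon.$$

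The second claim follows from (10) and subadditivity. ■

**Proof of Theorem 1 (i)** Each $w_i^l$ is computed before $(X_i^l,Y_i^l)$ is read. By convexity,

$$E\,R(\hat{\mathbf w})-R(Tv_1,\dots,Tv_m)\le\frac1NE\sum_{l,i}\beta_i^l\langle X_i^l,Tv_l-w_i^l\rangle=I_1+I_2-I_3,$$

where, with $We_l=\Pi(m\hat C)^{1/2}Tv_l$,

$$\begin{aligned}
I_1&=\frac1NE\sum_{l,i}\langle y_i^l,We_l-u_i^l\rangle,\\
I_2&=\frac1mE\sum_l\langle h_l,(\hat C+\lambda I)^{1/4}Tv_l\rangle,\\
I_3&=\frac1{mn^2}E\sum_l\sum_{j<i}\langle D_lg_j^l,g_i^l\rangle.
\end{aligned}$$

*The first term.* The trace norm of $W$ is at most $\|(m\hat C)^{1/2}T\|_{HS}\sqrt m\le\varrho$. We have $\|B\|_\infty\le1$, and $BCB\preceq(2L/m)I$ by (5). Lemma 9 gives

$$I_1\le2L^{3/2}\sigma/\sqrt n\le2L^{3/2}\varepsilon.$$

*The second term.* Write $(\hat C+\lambda I)^{1/4}=\lambda^{1/4}I+J$. Then $J\succeq0$ and $J^4\preceq\hat C$. For $U=TJ$,

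$$\|U^*U\|_{HS}^2=\|TJ^2T\|_{HS}^2\le\mathrm{tr}(TJ^4T)\le L\sigma^2.$$

With $\kappa=(4L\sigma^2/m)^{1/4}$, Lemma 5 yields

$$I_2\le E\big[(\lambda^{1/4}+\kappa)p^{1/2}+\kappa q^{1/4}\big].$$

*The third term.* We have $\langle h_l,g_r\rangle^2\ge\langle h_l,h_r\rangle^2/2-\langle h_l,z_r\rangle^2$. So by Lemma 10,

$$\frac1m\sum_lE\langle D_lh_l,h_l\rangle\ge E\Big[\frac{3a}4p+\frac b4q\Big]-2\varepsilon.$$

On the other hand $D_l\preceq aI+2bV+2bZ$, where $V=\sum_rQ_{h_r}$. Lemma 4 and (8)–(10) give

$$\Gamma(aI,S^l)\le(1+\sqrt L)\varepsilon,\qquad\frac1m\sum_l\Gamma(2bV,S^l)\le\frac{2b}n\mathrm{tr}(VS)\le4Lbc\,p\le\frac{ap}{100}.$$

Lemma 10 bounds the contribution of $2bZ$. Applying Lemma 8 to each task, conditionally on the earlier ones, we obtain

$$I_3\ge E\Big[\frac a8p+\frac b{16}q\Big]-KL\varepsilon.$$

*Conclusion.* Maximizing over $p,q\ge0$ shows that

$$I_2-I_3\le\frac{4(\sqrt\lambda+\kappa^2)}a+\Big(\frac{16\kappa^4}b\Big)^{1/3}+KL\varepsilon.$$

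Here $\sqrt\lambda/a=\varepsilon$, and by (2),

$$\frac{\kappa^2}a=\frac{2\sqrt L\,\sigma}{\varepsilon\sqrt{nm}}\le2\sqrt L\,\varepsilon,\qquad\frac{16\kappa^4}b=\frac{512L^4}\varepsilon\Big(\frac{\sigma^2}{n^{3/2}m^{1/2}}+\frac{\sigma^2}{nm}\Big)\le512L^4\varepsilon^3.$$

The conditional excess risk is thus at most $KL^{3/2}\varepsilon$. On every sample $\|\hat w_l\|\le KN^2$, so the failure of (5) adds at most $KN^2\delta\le K\varepsilon$. The algorithm does not depend on $T$ or the $v_l$, and we may take the infimum over them. ■

## 6. Lower Bounds

In this section $s\le1/2$, $\gamma\le1/4$, and the learner has $n$ examples per task. We call the parameters *hard* if there is a distribution on noisy problems under which every learner has expected error at least $1/4$.

**Proposition 11** *The parameters are hard if $n\le1/(2\gamma^2)$ or $n\le1/(32s^2\gamma^2\sqrt m)$.*

**Proof** In the first case take $\xi=0$ and let $X^l$ be uniform on $2n$ orthonormal vectors, labeled at random and independently for each task. The margin is $(2n)^{-1/2}\ge\gamma$, and at least half of the vectors are unseen.

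In the second case let $k=2N+2$ and work in $\mathbb R^m\oplus\mathbb R^k$. Take $Y^l$ uniform, $X^l=\gamma Y^le_l$, and $\xi$ uniform on the unit sphere of $\mathbb R^k$. Apply one hidden, uniformly random orthogonal map to the whole problem. What the learner sees, including a test input, is then a randomized function of the training labels and the Gramian.

Consider a test example from task $l$, with label $Y$ and noise $\xi$. Reveal the $k\times N$ matrix $\Xi$ of unrotated training noise vectors. The only further information in the Gramian is

$$\Xi^*\xi+Y\theta\mathbf y,\qquad\theta=\frac{s^2\gamma^2}{(1-s)^2}\le4s^2\gamma^2,$$

where $\mathbf y$ lists the training labels of task $l$ and is zero elsewhere. This amounts to observing $\xi'+Y\tau$, where $\xi'$ is the projection of $\xi$ onto the range of $\Xi$ and $\tau=\theta\,\Xi(\Xi^*\Xi)^{-1}\mathbf y$.

The density of $\xi'$ is proportional to $(1-\|x\|^2)_+^{N/2}$, which is radially nonincreasing. An optimal rule therefore thresholds the inner product with $\tau$. One coordinate of $\xi$ has density at most $\sqrt{k/(2\pi)}$, so this rule errs with probability at least $\frac12-\|\tau\|\sqrt{k/(2\pi)}$.

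A diagonal entry of $(\Xi^*\Xi)^{-1}$ is the inverse squared distance of one column from the span of the others. The squared distance has the Beta distribution with parameters $(k-N+1)/2$ and $(N-1)/2$, and equals one if $N=1$. As the labels are independent signs,

$$E\|\tau\|^2=\theta^2n\,\frac{k-2}{k-N-1}\le2\theta^2n.$$

The expected error is at least $\frac12-8s^2\gamma^2n\sqrt m\ge\frac14$. ■

For the last two terms of (3) we hide the signal space by giving it the same variance per direction as the noise. The proof uses a conditioned second moment, as in the theory of spiked random matrices (Perry et al. 2018).

We need two facts. First, if $U$ is a uniformly random $k\times d$ matrix with orthonormal columns, then for every fixed $k\times d$ matrix $W$,

$$E\exp\langle U,W\rangle_{HS}\le\exp\Big(\frac3{2k}\|W\|_{HS}^2\Big).\tag{13}$$

This is proved in the appendix. Second, there is an absolute constant $K_0$ such that, for $m\ge d$, a $d\times m$ matrix $\Omega$ with independent uniform entries $\pm d^{-1/2}$ satisfies

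$$\|\Omega\|_\infty^2\le K_0m/d\tag{14}$$

with probability at least $1/2$ (Vershynin 2018, Theorem 4.4.5).

**Proposition 12** *Let $d=\lfloor10^{-7}/(ns^2\gamma^4)\rfloor$ and suppose that $d\ge100/\gamma^2$. The parameters are hard if $m\le d$ or $K_0nm\le d^2$.*

**Proof** *The problem.* Let $k=\lceil d/s^2\rceil$ and $\mu=8s\gamma\sqrt k$. If $m\le d$, let $\Omega$ be a fixed $d\times m$ matrix with orthonormal columns. Otherwise let it be the random matrix above, conditioned on (14). Draw $U$ independently as in (13), and let $P$ project onto its range $M$. The columns $v_l$ of $U\Omega$ are unit vectors in $M$.

For an example of task $l$, draw a standard Gaussian $g\in\mathbb R^k$ conditioned on

$$\|Pg\|\le2\sqrt d,\qquad\langle g,v_l\rangle\ge-\mu/2,\qquad\|(I-P)g\|\le2\sqrt k.\tag{15}$$

Put $z=\mu v_l+g$. The label $Y$ is an independent uniform sign, and the observed input is $Yz/(4\sqrt k)$. This input equals $sX^l+(1-s)\xi$ with

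$$X^l=\frac{YPz}{4s\sqrt k},\qquad\xi=\frac{Y(I-P)g}{4(1-s)\sqrt k}.$$

We have $\|X^l\|\le2\gamma+\frac12\le1$, $Y\langle X^l,v_l\rangle\ge\gamma$ and $\|\xi\|\le1$. The conditions (15) restrict $Pg$ and $(I-P)g$ separately, and the latter stays symmetric. So $\xi$ has mean zero, is independent of $(X^l,Y)$ and has the same law for all tasks. We have defined a noisy problem.

By Chebyshev's inequality an unconditioned Gaussian violates (15) with probability at most $4/(9d)+4/\mu^2<10^{-3}$. Let $\nu$ be the standard Gaussian measure. The density of $z$ with respect to $\nu$ is then at most

$$e^{1/500}\exp\big(\mu\langle v_l,z\rangle-\mu^2/2\big).$$

*The relative entropy.* Draw $2n$ vectors $z$ from each task. Let $\mathbb P$ be their joint law, averaged over $(U,\Omega)$, and let $\mathbb P_0=\nu^{\otimes2N}$. With primes denoting an independent copy of the problem,

$$\begin{aligned}
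\int\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2d\mathbb P_0&\le e^{N/125}\,E\exp\Big(2n\mu^2\sum_l\langle v_l,v_l'\rangle\Big)\\
&\le e^{N/125}\,E\exp\big(t\|\Omega'\Omega^*\|_{HS}^2\big),
\end{aligned}$$

where $t=6n^2\mu^4/k\le49152\,n^2s^2\gamma^4d\le n/100$. The second step applies (13) to $\sum_l\langle v_l,v_l'\rangle=\langle U,U'\Omega'\Omega^*\rangle_{HS}$.

If $m\le d$, the last expectation equals $e^{tm}$. Otherwise fix $\Omega'$ and remove the conditioning on $\Omega$, at the cost of a factor two. For a row $\omega$ of $\Omega$ and a standard Gaussian $\eta\in\mathbb R^d$,

$$Ee^{t\|\Omega'\omega\|^2}=Ee^{\sqrt{2t}\langle\eta,\Omega'\omega\rangle}\le Ee^{(t/d)\|\Omega'^*\eta\|^2}=\det\Big(I-\frac{2t}d\Omega'\Omega'^*\Big)^{-1/2}\le e^{2tm/d}.$$

Here we used $(2t/d)\|\Omega'\|_\infty^2\le2tK_0m/d^2\le1/2$ and $\|\Omega'\|_{HS}^2=m$. The $d$ rows are independent, so the expectation is at most $2e^{2tm}$. In this case also $N>d\ge1600$. In both cases Jensen's inequality gives

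$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le N/8.$$

*The error.* Let $\pi_l$ be the law of a fresh $z$ from task $l$, given the first $n$ vectors of every task. The training labels carry no further information. Expand the relative entropy by the chain rule, listing these $N$ vectors first. By convexity each later vector of task $l$ contributes at least $E\,\mathrm{KL}(\pi_l\|\nu)$. Hence

$$\frac1m\sum_lE\,\mathrm{KL}(\pi_l\|\nu)\le\frac18.$$

If $z$ had law $\nu$, the input would be independent of its label, and every classifier would err with probability $1/2$. By Pinsker's and Jensen's inequalities the expected error is at least $\frac12-\sqrt{1/16}=\frac14$. ■

## 7. Learning from Noisy Data

In a noisy problem the observed input of task $l$ has covariance $s^2E[Q_{X^l}]+(1-s)^2E[Q_\xi]$. The second summand is common to all tasks, so the problem is $s$-homogeneous. The projection onto $M$ satisfies (1) with $\sigma=s$. For the loss $\phi(t)=(s\gamma-t)_+$ we therefore have $R_s=0$, and the error of any $\mathbf w$ is at most $R(\mathbf w)/(s\gamma)$.

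With $\sigma=s$, the four terms of (2) equal $s^2\gamma^2$ when $n$ is respectively

$$\frac1{\gamma^2},\qquad\frac1{s^2\gamma^2\sqrt m},\qquad\frac1{(s^4\gamma^8m)^{1/3}},\qquad\frac1{s^2\gamma^4m}.\tag{16}$$

The number $n_0$ is the smaller of their sum and $(s\gamma)^{-2}$.

**Proof of Theorem 2** (i) Let $m_0=\lceil(s\gamma)^{-4}\rceil$. If $m>2m_0$, divide the tasks into groups of sizes between $m_0$ and $2m_0$. For each group the quantity (3) is at most $4/\gamma^2\le4n_0$. So we may assume $m\le2m_0$.

If $n_0=(s\gamma)^{-2}$, single-task gradient descent suffices. Otherwise take $n=\lceil tn_0\rceil$ with $t\ge1$. Each term of (2) is then at most $s^2\gamma^2/\sqrt t$, and Theorem 1 (i) bounds the expected error by $Kt^{-1/4}\ln^{3/2}(2nm)$. Choose for $t$ a large constant times $\ln^6(1/(s\gamma))$.

(ii) If $n\le n_0/K$, then $n\le1/(Ks^2\gamma^2)$, and $n$ is at most $4/K$ times one of the numbers (16). For the first two numbers apply Proposition 11. For large $K$ the bound $n\le1/(Ks^2\gamma^2)$ gives $d\ge100/\gamma^2$ in Proposition 12. The third number then gives $K_0nm\le d^2$, and the fourth gives $m\le d$. ■

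**Proof of Theorem 1 (ii)** Take $s=\sigma$ and $s\gamma=\alpha\min\{\varepsilon,\sigma,n^{-1/2}\}$ with a constant $\alpha\le1/4$. Then $\gamma\le1/4$ and $n\le\alpha^2(s\gamma)^{-2}$. One term of (2) is at least $s^2\gamma^2/(4\alpha^2)$, so $n$ is at most $4\alpha^2$ times one of the numbers (16). For small $\alpha$ we get $2n\le n_0/K$. By Theorem 2 (ii), the expected excess risk for the loss above is at least $s\gamma/4$. ■

Maurer (2006) recommends multi-task learning when the signal is weak, the noise is high-dimensional, the tasks are numerous and the signal space is low-dimensional. For worst-case sample complexity the two dimensional conditions can be dropped. Up to logarithmic factors, and for small $s$, formula (3) gives the following rules.

1. A gain over the single-task requirement $(s\gamma)^{-2}$ begins when $m$ exceeds $\gamma^{-2}$.
2. At fixed margin, $1+s^{-2}m^{-1/2}$ examples per task are necessary and sufficient.
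3. The noise-free requirement $\gamma^{-2}$ is reached when $m$ is of order $s^{-4}\gamma^{-2}+s^{-2}\gamma^{-4}$, and not before.

None of the four numbers (16) is redundant. Let $s\to0$. The second dominates for fixed $\gamma$ and $m=s^{-2}$. For $\gamma=s$, the first, third and fourth dominate at $m=s^{-7}$, $m=s^{-5}$ and $m=s^{-5/2}$ respectively.

The gain does not depend on any similarity between the classifiers. The second construction in Proposition 11 has orthonormal classifiers. With $N$ replaced by $n$, its proof shows that a learner who treats each task separately needs order $(s\gamma)^{-2}$ examples.

The gain does depend on the noise being shared. Place $m$ independent copies of that construction, each with a single task, in mutually orthogonal subspaces. The projection onto the signals still satisfies (1) with $\sigma=s$, but order $(s\gamma)^{-2}$ examples per task are needed for every $m$. So the homogeneity assumption cannot be removed from Theorem 1.

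## Appendix

The three arguments below are standard.

**Proof of Lemma 6** First let the dimension be finite, and put $\Theta_t=\sum_{j\le t}(\Lambda_j-E'\Lambda_j^2)$. From $e^{\Lambda_t}\preceq I+\Lambda_t+\Lambda_t^2$ we get $\ln E'e^{\Lambda_t}\preceq E'\Lambda_t^2$. By Lieb's theorem, $U\mapsto\mathrm{tr}\exp(\Theta+\ln U)$ is concave on positive definite matrices for every symmetric $\Theta$ (see Tropp 2011). So $\mathrm{tr}\,e^{\Theta_t}$ is a supermartingale, and

$$E\,\mathrm{tr}(e^{\Theta_N}-I-\Theta_N)\le-E\,\mathrm{tr}\,\Theta_N\le2N.$$

The function $e^x-1-x$ is nonnegative, and it is at least $e^x/2$ for $x\ge2$. Thus $\Theta_N$ has an eigenvalue above $L/4$ with probability at most $4Ne^{-L/4}\le\delta$.

In infinite dimensions apply this to $P\Lambda_tP$ for finite-rank projections $P$ increasing to $I$. Since $(P\Lambda_tP)^2\preceq P\Lambda_t^2P$, each event $\{P\Theta_NP\preceq LI/4\}$ has probability at least $1-\delta$. These events decrease to the required one. ■

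**Proof of Lemma 9** Work on $H_0\oplus\mathbb R^m\oplus\mathbb R$. At step $t=(l,i)$ put

$$\Lambda_t=\frac{y_i^l\vee e_l}{2\sqrt n},\qquad\Theta_t=\sum_{j\le t}(\Lambda_j-\Lambda_j^2),\qquad P_t=\frac{e^{\Theta_{t-1}}}{\mathrm{tr}\,e^{\Theta_{t-1}}}.$$

The rule announces the $H_0$-component of $2\varrho P_te_l$. Then $\langle y_i^l,u_i^l\rangle=2\varrho\sqrt n\,\mathrm{tr}(P_t\Lambda_t)$.

The Golden-Thompson inequality, together with $e^{x-x^2}\le1+x$ for $|x|\le1/2$, gives

$$\mathrm{tr}\,e^{\Theta_t}\le\big(1+\mathrm{tr}(P_t\Lambda_t)\big)\,\mathrm{tr}\,e^{\Theta_{t-1}}.$$

Hence every $P\succeq0$ of trace one satisfies

$$\mathrm{tr}(P\Theta_N)\le\ln\mathrm{tr}\,e^{\Theta_N}\le\ln(2m+1)+\sum_t\mathrm{tr}(P_t\Lambda_t).$$

Let $W$ have singular values $s_j$ and singular vectors $f_j\in H_0$, $f_j'\in\mathbb R^m$. Take $P=\sum_j\frac{s_j}{2\varrho}Q_{f_j+f_j'}$, completed to trace one on the last coordinate. Then $\langle y_i^l,We_l\rangle=2\varrho\sqrt n\,\mathrm{tr}(P\Lambda_t)$. The claim follows from $E\sum_t\Lambda_t^2\preceq LI/2$ and $\ln(2m+1)\le L/2$. ■

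**Proof of (13)** Padding $W$ with zeros, we may take $d=k$. Let $G=U|G|$ be the polar decomposition of a standard Gaussian $k\times k$ matrix. Then $U$ is uniform and independent of $|G|$, and $E|G|=\alpha I$ for some $\alpha>0$. A uniformly chosen singular value of $G$ has mean $\alpha$, second moment $k$ and fourth moment $k(2k+1)$. Hölder's inequality gives $\alpha^2\ge k/3$. By Jensen's inequality,

$$E\exp\langle U,W\rangle_{HS}\le E\exp\big(\langle G,W\rangle_{HS}/\alpha\big)=\exp\big(\|W\|_{HS}^2/(2\alpha^2)\big).\qquad■$$

| Notation | Meaning | Section |
|---|---|---|
| $C^l$, $C$ | covariance of task $l$, total covariance | 1 |
| $R$, $R_\sigma$ | average risk, best risk under (1) | 1 |
| $\varepsilon$, $n_0$ | the rate (2), the sample size (3) | 1 |
| $Q_x$, $x\vee e$ | rank-one and rank-two operators | 2 |
| $\Gamma(D,S)$ | noise cost of the preconditioner $D$ | 2 |
| $N$, $L$, $\delta$ | $nm$, $100\ln(2N)$, $(2N)^{-23}$ | 3 |
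| $E'$ | expectation given the past | 3 |
| $A$, $B$ | partial and full whitening | 4 |
| $D_l$ | preconditioner for task $l$ | 4 |
| $S^l$, $S$ | covariances after applying $A$ | 5 |
| $h_l$, $z_l$ | drift and noise of the mean update $g_l$ | 5 |
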